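\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\val}{\mathrm{val}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Mark}{\mathsf{Mark}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Clk}{\mathsf{Clk}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\pos}[2]{\langle #1\rangle_{#2}}

\begin{document}

\begin{center}
{\Large Optimal Schedulers for Time- and Cost-Bounded}\\
{\Large Reachability Need Not Be Computable}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the maximal probability of reaching a target in a finite
continuous-time Markov decision process (CTMDP) under one time bound and one
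cost bound. Fu proved that an optimal measurable scheduler exists, and that the
probability can be approximated within $\epsilon$ in time polynomial in
$1/\epsilon$. We establish limits to both results. Firstly, we construct a
single CTMDP with rational rates and unit-costs in $\{0,1,2\}$ for which, at
fixed integer bounds, no optimal scheduler is computable. This holds even for
randomized algorithms that may fail on a null set of sojourn times. Secondly,
for the same fixed CTMDP, computing the probability within $2^{-n}$, for a given
state and given rational bounds in a fixed rectangle, is PSPACE-complete (with
$n$ in unary, under Turing reductions). Thirdly, when the CTMDP $\mathcal M$ is
part of the input, the Strong Exponential Time Hypothesis excludes running time
$|\mathcal M|^{O(1)}\epsilon^{-\alpha}$ for every $\alpha<1/3$. The results hold
for early schedulers and, with a second fixed CTMDP, for late schedulers.
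\end{abstract}

\section{Introduction}

A continuous-time Markov decision process (CTMDP) is a finite system in which a
scheduler chooses actions and the actions trigger exponentially delayed
transitions. A basic task in dependability analysis is to maximize the
probability of reaching a target before some resources run out. One wants both
the optimal probability and a scheduler that attains it.

When time is the only resource, the problem is well understood. Miller~\cite{Mil}
and Rabe and Schewe~\cite{RS} proved that some optimal scheduler changes its
decisions at only finitely many time points. For a fixed CTMDP and horizon, it
follows that these points and the optimal probability can be computed to $n$
bits in time polynomial in $n$ (Remark~\ref{rem:time}). When the CTMDP is part
of the input, the number of discretization steps needed for error $\epsilon$ was
reduced from order $\epsilon^{-1}$~\cite{NZ} to order $\epsilon^{-1/4}$ by
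Fearnley \emph{et al.}~\cite{FRSZ}. Majumdar \emph{et al.}~\cite{MSS} showed
that the exact threshold problem is decidable under Schanuel's conjecture.

Baier \emph{et al.}~\cite{BHHK} added a cost bound to the time bound, and
Fu~\cite{Fu} treated any number of bounds. He characterized the optimal
probability by integral equations, proved that a measurable deterministic
cost-positional scheduler attains it, and gave an algorithm that is polynomial
in $1/\epsilon$. His scheduler is defined through exact comparisons of real
functions, and his algorithm is of first order. This leaves two questions. Can
an optimal scheduler be described finitely, or at least be executed by an
algorithm? And does the fast convergence of the time-bounded case survive the
addition of a cost bound?

\textbf{Our Contribution.} The answer to the first question is no. Under
standard assumptions, so is the answer to the second. We show that the optimal
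value function of one finite CTMDP, on a bounded rectangle of time and cost
bounds, can record the outcome of an alternating Turing machine on \emph{all} of
its inputs (Theorem~\ref{thm:sim}). This yields a fixed CTMDP, with rational
rates and unit-costs in $\{0,1,2\}$, that has the following properties.
\begin{itemize}
\item For time bound $280$ and cost bound $80$, no optimal scheduler is
computable. Already its first decision cannot be computed, even by a randomized
algorithm that is only required to work almost surely
(Theorem~\ref{thm:noncomp}).
\item Given a state, rational bounds $t\le280$ and $c\le80$, and $n$ in unary,
computing the optimal probability within $2^{-n}$ is PSPACE-complete under
Turing reductions. Moreover, $2^{-n}$-optimal schedulers cannot be executed in
time polynomial in $n$ unless $\mathrm{PSPACE}=\mathrm{BPP}$
(Theorem~\ref{thm:pspace}).
\end{itemize}
There is one such CTMDP for early schedulers and one for late schedulers. A
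separate construction treats the CTMDP as part of the input. It shows that under
the Strong Exponential Time Hypothesis (SETH), no algorithm that is polynomial
in the size of the CTMDP can have an exponent below $1/3$ in $1/\epsilon$
(Theorem~\ref{thm:seth}).

The closest lower bound for CTMDPs that we know of is in~\cite{MSS}, where the
bounded continuous Skolem problem is reduced to the existence of a stationary
optimal scheduler. The representation of a signed quantity as a difference of
two probabilities is familiar from such reductions. Kawamura~\cite{Kaw} proved
that a Lipschitz ordinary differential equation can have a PSPACE-complete
solution. His right-hand side is a polynomial-time function assembled from
infinitely many blocks, one for each input. A CTMDP has only finitely many
constant coefficients, so all of the infinite structure has to be generated by
the optimization itself. We borrow the idea of fitting geometrically shrinking
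stages into a bounded region from signal machines~\cite{DDS}, and we encode
configurations in a Cantor set in the manner of~\cite{SS}.

\textbf{Structure of the Paper.} Section~2 recalls CTMDPs. Section~3 shows that
they can solve integral equations with signed coefficients. Section~4 uses such
equations to run logic programs over the reals, and Section~5 gives a program
that simulates an alternating machine. Section~6 treats optimal schedulers and
Section~7 treats approximation. Section~8 concludes. The appendix verifies the
program of Section~5.

\section{Continuous-Time Markov Decision Processes}

We write $a_+:=\max\{a,0\}$, and $a=b\pm r$ for $|a-b|\le r$.

\subsection{The Model}

\begin{definition}
A \emph{CTMDP} is a tuple $\mathcal M=(L,Act,\mathbf R,\mathbf w)$ with finite
sets $L$ of states and $Act$ of actions, rates
$\mathbf R:L\times Act\times L\to\mathbb Q_{\ge0}$ and unit-costs
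$\mathbf w:L\times Act\to\mathbb Q_{\ge0}$. The action $a$ is \emph{enabled} at
$s$ if the \emph{exit rate} $\mathbf E(s,a):=\sum_{s'}\mathbf R(s,a,s')$ is
positive. Every state has an enabled action.
\end{definition}

Under $a$, the process stays in $s$ for an exponential time with rate
$\mathbf E(s,a)$, paying $\mathbf w(s,a)$ per time unit. It then moves to $s'$
with probability $\mathbf R(s,a,s')/\mathbf E(s,a)$. A \emph{scheduler} chooses
a distribution over the enabled actions as a measurable function of the timed
history. An \emph{early} scheduler chooses on entering a state. A \emph{late}
scheduler chooses on leaving it, and so also knows the sojourn time. Late
schedulers are considered only when $\mathbf E$ and $\mathbf w$ depend on the
state alone.

Fix a target set $G\subseteq L$. Let $V^D(s,t,c)$ be the probability, under the
scheduler $D$, of reaching $G$ from $s$ within time $t$ and cost $c$. Let
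$V^{\mathrm e}$ and $V^{\mathrm l}$ be its suprema over early and over late
schedulers. We write $V$ for either of them. The scheduler $D$ is
\emph{$\epsilon$-optimal} at $(s,t,c)$ if $V^D(s,t,c)\ge V(s,t,c)-\epsilon$, and
\emph{optimal} if this holds with $\epsilon=0$.

\subsection{The Integral Characterization}

All functions of $(t,c)$ are taken to be zero when $t<0$ or $c<0$. By
\cite[Theorems 3 and 4]{Fu}, $V(s,\cdot,\cdot)$ is continuous on
$\mathbb R_{\ge0}^2$. It equals $1$ there if $s\in G$, and for $s\notin G$,
\begin{align}
V^{\mathrm e}(s,t,c)&=\max_a\int_0^\infty\! e^{-\mathbf E(s,a)\tau}
 \sum_{s'}\mathbf R(s,a,s')V^{\mathrm e}(s',t-\tau,c-\mathbf w(s,a)\tau)
 \,\mathrm d\tau,\label{eq:early}\\
V^{\mathrm l}(s,t,c)&=\int_0^\infty\! e^{-\mathbf E(s)\tau}\max_a
 \sum_{s'}\mathbf R(s,a,s')V^{\mathrm l}(s',t-\tau,c-\mathbf w(s)\tau)
 \,\mathrm d\tau.\label{eq:late}
\end{align}
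By \cite[Corollaries 1 and 2]{Fu}, $V^D$ satisfies the same equations, with the
maximum replaced by the average under the decision of $D$, and with $D$ shifted
by one transition on the right. By \cite[Theorems 5 and 6]{Fu}, optimal early
and late schedulers exist.

Our constructions take place on $\Omega:=[0,\infty)\times[0,80]$. We use the
standard Picard argument in the following form. A map $\Phi$ on continuous
functions $\Omega\to\mathbb R^m$ has exactly one fixed point if, for some
constant $K$,
\[
\|\Phi f(t,\cdot)-\Phi f'(t,\cdot)\|_\infty
\le K\int_0^t\|f(\tau,\cdot)-f'(\tau,\cdot)\|_\infty\,\mathrm d\tau
\quad\text{for all }f,f',t.
\]
This applies to \eqref{eq:early}, to \eqref{eq:late}, and to the networks of
Section~3.

The next lemma transfers results from early to late schedulers. Given
$\mathcal M$, let $\mathcal M'$ have as states the pairs $(s,a)$ with $a$
enabled at $s$. The pair $(s,a)$ has unit-cost $\mathbf w(s,a)$, and is a target
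if $s\in G$. An action of $\mathcal M'$ is a map $\sigma$ that selects an
enabled action at each state of $\mathcal M$. It leads from $(s,a)$ to
$(s',\sigma(s'))$ at rate $\mathbf R(s,a,s')$.

\begin{lemma}\label{lem:late}
For $s\notin G$, the late value of $(s,a)$ in $\mathcal M'$ equals, on $\Omega$,
the integral in \eqref{eq:early} that belongs to $s$ and $a$.
\end{lemma}
\begin{proof}
The maximum over $\sigma$ can be taken separately for each successor $s'$. Hence
these integrals, together with the value $1$ on targets, solve \eqref{eq:late}
for $\mathcal M'$. The solution is unique.
\end{proof}

\section{Integral Networks}

In this section we remove the restriction that rates are non-negative. For
$w\ge0$ define
\[
(J_wf)(t,c):=\int_0^\infty f(t-\tau,c-w\tau)\,\mathrm d\tau.
\]
These operators preserve continuity on $\Omega$, and they commute by Fubini's
theorem.

\begin{definition}
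A \emph{network} has nodes $0,\dots,m$. Each node $j\ge1$ has a unit-cost
$w_j\in\{0,1,2\}$ and a finite non-empty set $A_j\subseteq\mathbb Q^{m+1}$. Its
\emph{solution} is the unique family of continuous functions on $\Omega$ with
\begin{equation}\label{eq:net}
f_0=1,\qquad f_j=\max_{a\in A_j}J_{w_j}\Big(\sum_{k=0}^m a_kf_k\Big)\quad(j\ge1).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:net}
Let $\kappa>0$ be a rational bound on all $|a_k|$ in a network, and let
$\lambda:=2\kappa(m+1)$. There is a CTMDP with states $j^+,j^-$
$(0\le j\le m)$, all exit rates equal to $\lambda$, and unit-costs among
$0,w_1,\dots,w_m$, such that
\[
V^{\mathrm e}(j^+,t,c)-V^{\mathrm e}(j^-,t,c)=e^{-\lambda t}f_j(t,c).
\]
The same holds for $V^{\mathrm l}$ if $\max$ and $J_{w_j}$ are exchanged in
\eqref{eq:net}.
\end{proposition}
\begin{proof}
Let $G=\{0^+\}$. The states $0^\pm$ have unit-cost $0$ and move to $0^+$ at rate
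$\lambda$. For $j\ge1$, the states $j^\pm$ have unit-cost $w_j$. The state $j^+$
has the actions $a\in A_j$, with $\mathbf R(j^+,a,k^+)=\kappa+a_k$ and
$\mathbf R(j^+,a,k^-)=\kappa-a_k$. The state $j^-$ has one action, with rate
$\kappa$ to every state.

Put $U_s:=e^{\lambda t}V^{\mathrm e}(s,t,c)$ and $S:=\sum_sU_s$. By
\eqref{eq:early} we have $U_{0^+}=e^{\lambda t}$, $U_{0^-}=e^{\lambda t}-1$, and
\[
U_{j^-}=J_{w_j}(\kappa S),\qquad
U_{j^+}=J_{w_j}(\kappa S)+\max_{a\in A_j}J_{w_j}\Big(\sum_ka_k(U_{k^+}-U_{k^-})\Big).
\]
So the differences $U_{j^+}-U_{j^-}$ solve \eqref{eq:net}. The late case follows
in the same way from \eqref{eq:late}.
\end{proof}

The common term cancels because all actions of a node have the same unit-cost.
Accordingly, we compare only \emph{admissible} functions, meaning functions
$J_0g$ where $g$ is a rational combination of node functions. For admissible
$F_1,\dots,F_r$, the function
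\begin{equation}\label{eq:min}
(\min_iF_i)_+=\max\{0,-F_1,\dots,-F_r\}-\max\{-F_1,\dots,-F_r\}
\end{equation}
is the difference of two further nodes. The following lemma supplies
polynomials.

\begin{lemma}\label{lem:poly}
Let $p\in\mathbb Q[t,c]$. After finitely many nodes are added to a network,
there is an admissible function $\widehat p$ that equals $c^2p$ wherever
$t\ge c$.
\end{lemma}
\begin{proof}
We have $J_0^i1=t^i/i!$. For $t\ge c$ and $j\ge1$,
\[
J_0^iJ_1^j1=\int_0^c\frac{\tau^{j-1}}{(j-1)!}\frac{(t-\tau)^i}{i!}\,\mathrm d\tau,
\qquad
J_0(2^jJ_2^j1-J_1^j1)=\frac{j\,c^{j+1}}{2(j+1)!}.
\]
The first polynomial is homogeneous of degree $i+j$, and is divisible by $c^j$
but not by $c^{j+1}$. So for $d\ge2$, the polynomials $J_0^{d-j}J_1^j1$
$(0\le j<d)$ and $c^d$ span the homogeneous polynomials of degree $d$.
\end{proof}

\section{Logic Programs over the Reals}

In this section we show that a network can have a node that is positive exactly
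where a logic program derives a fact. We use coordinates $(x,y)$ given by
\[
c=40-2x,\qquad t=200-2x-y,
\]
and we put $\varphi(x):=\min\{x/5,2x\}$. With $X_0:=J_1/2$ and $X_1:=J_2$, we have
\[
J_0f(x,y)=\int_y^\infty f(x,y')\,\mathrm dy',\qquad
X_\nu f(x,y)=\int_x^\infty f(\xi,y+\nu x-\nu\xi)\,\mathrm d\xi .
\]

\begin{definition}
A \emph{program} has finitely many \emph{predicates} and \emph{rules}. A
predicate is \emph{positive}, with range $(0,15)$, or \emph{negative}, with
range $(-15,0)$. A rule consists of the following items.
\begin{itemize}
\item A predicate $P$, called the \emph{head}.
\item A \emph{guard}: finitely many inequalities $p(x,y)>0$ with
$p\in\mathbb Q[x,y]$. It includes $x/5<y<2x$ and $x<15$ if $P$ is positive, and
$2x<y<x/5$ and $x>-15$ if $P$ is negative.
\item Finitely many \emph{premises} $[Q:l<z<r]$, possibly none. Here $Q$ is a
predicate, $z=y+\nu x$ with $\nu\in\{0,1\}$, and $l,r\in\mathbb Q[\xi]$. We
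require
\begin{equation}\label{eq:sep}
r(\xi)-\nu\xi\le\varphi(\xi)\quad\text{for all $\xi$ in the range of $Q$.}
\end{equation}
\end{itemize}
\end{definition}

\begin{definition}
A \emph{derivation} of $P(x)$ is a finite tree of the following form. It
consists of a rule with head $P$, a number $y$ for which the guard holds, and,
for each premise $[Q:l<z<r]$, a \emph{witness} $\xi$ with
\[
\xi>x,\qquad l(\xi)<z<r(\xi),
\]
together with a derivation of $Q(\xi)$. Its \emph{depth} is the largest number
of rules on a branch. Its \emph{margin} is the least slack in any of its guard
and witness inequalities.
\end{definition}

\begin{proposition}\label{prop:prog}
For every program there are a network and a constant $\gamma>0$ with the
following property. For each predicate $P$ there is a function $\psi_P(x)\ge0$
such that some admissible function equals $\psi_P(x)$ whenever $y\le\varphi(x)$,
and:
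\begin{enumerate}
\item[(a)] if $P(x)$ has no derivation, then $\psi_P(x)=0$;
\item[(b)] if $P(x)$ has a derivation of depth at most $N$ and margin at least
$\eta\in(0,1]$, then $\psi_P\ge(\gamma\eta)^{3N}$ on
$[x-\gamma\eta,x+\gamma\eta]$.
\end{enumerate}
\end{proposition}

Informally, a fact $Q(\xi)$ is a signal that travels along the line $x=\xi$. A
premise deflects part of it onto lines on which $z$ is constant. A new fact is
created where the deflected signals of all premises meet inside the guard.

\begin{proof}
\textbf{The network.} Let $\chi:=t(t-80)=J_0(2J_01-80)$. For a premise
$\pi=[Q:l<z<r]$ put $h:=(r-l)/2$, and evaluate $l,r,h$ at $x$. For all rules
$\rho$, predicates $P$ and premises $\pi$, consider the equations
\begin{align*}
b_\rho&=\big(\min\{\chi,\ \widehat p\ \ (p\text{ in the guard of }\rho),\
 B_\pi\ \ (\pi\text{ a premise of }\rho)\}\big)_+,\\
W_P&=J_0\textstyle\sum_{\rho\text{ with head }P}b_\rho,\\
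k_\pi&=\big(\min\{W_Q,\ \widehat{z-l-h},\ \widehat{r-z}\}\big)_+,\\
k'_\pi&=\big(\min\{W_Q,\ \widehat{z-l},\ \widehat{l+h-z}\}\big)_+,\\
B_\pi&=J_0X_\nu(k_\pi-k'_\pi).
\end{align*}
Make each $X_\nu(k_\pi-k'_\pi)$ a node, and represent each of
$b_\rho,k_\pi,k'_\pi$ by two nodes as in \eqref{eq:min}. Then every argument of
a minimum is admissible, so the equations define a network. We consider its
solution.

\textbf{The shape of the solution.} Because of $\chi$, the function $b_\rho$
vanishes for $t\le80$. For $t>80$ we have $t>c$, and hence $\widehat p=c^2p$.
So $b_\rho\ge0$ vanishes outside the guard of $\rho$, and the guard lies in
$\{y>\varphi(x)\}$. It follows that $W_P$ vanishes for $t\le80$ and for $x$
outside the range of $P$. For $y\le\varphi(x)$ it equals
\[
\psi_P(x):=\sum_{\rho\text{ with head }P}\int b_\rho(x,y')\,\mathrm dy'.
\]
Note that $y\le\varphi(x)$ implies $t>80$. By \eqref{eq:sep} we therefore have,
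everywhere,
\[
k_\pi=\big(\min\{\psi_Q(x),\,c^2(z-l-h),\,c^2(r-z)\}\big)_+,\qquad
k'_\pi(x,y)=k_\pi(x,y+h).
\]
Both functions vanish where $h\le0$. Thus $J_0(k_\pi-k'_\pi)(x,y)$ is the
integral of $k_\pi(x,\cdot)$ from $y$ to $y+h$. Since $J_0$ and $X_\nu$ commute,
\[
B_\pi(x,y)=\int_x^{20}g_\pi(\xi,y+\nu x)\,\mathrm d\xi,
\]
where, with $c,l,r,h$ now evaluated at $\xi$,
\[
g_\pi(\xi,z):=\int_z^{z+h}
\big(\min\{\psi_Q(\xi),\,c^2(\zeta-l-h),\,c^2(r-\zeta)\}\big)_+\,\mathrm d\zeta.
\]
The function $g_\pi$ has two properties.
\begin{enumerate}
\item[(i)] It vanishes unless $l<z<r$, and it lies between $0$ and a constant
multiple of $\psi_Q(\xi)$.
\item[(ii)] If $\xi$ is in the range of $Q$ and $l+\delta\le z\le r-\delta$ with
$\delta>0$, then $g_\pi(\xi,z)\ge\frac\delta2\min\{\psi_Q(\xi),25\delta\}$.
\end{enumerate}
For (ii), note that $[z,z+h]\cap[l+h,r]$ has length
$\min\{z-l,r-z\}\ge\delta$. Integrate over the middle half of this interval and
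use $c\ge10$.

\textbf{Proof of (a).} Let $K_0$ bound all $\psi_P$. We show that, for a
suitable constant $K$,
\[
\psi_P(x)\le K_0\frac{(K(20-x))^N}{N!}
\quad\text{if $P(x)$ has no derivation of depth at most $N$.}
\]
This is clear for $N=0$. Suppose that $P(x)$ has no derivation of depth at most
$N+1$. Take a rule $\rho$ with head $P$ and a number $y$ satisfying its guard.
Then some premise $\pi$ of $\rho$ has no witness with a derivation of depth at
most $N$. By (i) and the induction hypothesis, $b_\rho(x,y)\le B_\pi(x,y)$ is at
most a constant times $\int_x^{20}K_0(K(20-\xi))^N/N!\,\mathrm d\xi$. Integrating
over the bounded range of $y$ and summing over $\rho$ multiplies this by another
constant. Neither constant depends on $K$ or $N$, so we take $K$ to be their
product. This completes the induction. Now let $N\to\infty$.

\textbf{Proof of (b).} Polynomials are Lipschitz on bounded sets. So we can
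choose $\gamma\le1$ such that moving each of $x,y,\xi$ by at most $\gamma\eta$
changes every slack by at most $\eta/2$. We use induction on $N$, and put
$\mu:=(\gamma\eta)^{3(N-1)}$. Let $(x',y')$ be within $\gamma\eta$ of the root
$(x,y)$ of the derivation in each coordinate.

If the root has a premise $\pi$, then $N\ge2$ and $\mu\le\eta$. By the induction
hypothesis and (ii), $g_\pi(\xi',y'+\nu x')\ge\eta\mu/4$ for all $\xi'$ within
$\gamma\eta$ of the witness. All these $\xi'$ exceed $x'$. Hence
$B_\pi(x',y')\ge\gamma\eta^2\mu/2$. The terms $\chi\ge1$ and
$\widehat p\ge50\eta$ also exceed this number, so
$b_\rho(x',y')\ge\gamma\eta^2\mu/2$. Integration over $y'$ gives
$\psi_P(x')\ge\gamma^2\eta^3\mu\ge(\gamma\eta)^{3N}$.
\end{proof}

\section{Simulating Alternating Machines}

In this section we write one program that runs an alternating machine on all
inputs at once.

\subsection{Transitions as Additions}

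We fix an alternating Turing machine $\mathcal A$~\cite{CKS} in the following
normal form, which costs only a polynomial slowdown. There is one tape, whose
used part lies between two markers $\vdash$ and $\dashv$. The markers occur
nowhere else. A state is existential, universal, accepting or rejecting. In the
first two cases there are two transitions, numbered $1$ and $2$, for each
scanned symbol. Every transition moves the head. On $\vdash$ it keeps the marker
and moves right. On $\dashv$ it either keeps the marker and moves left, or
overwrites the marker and moves right, taking the marker along.

A configuration is \emph{accepted in time $T$} if it has an accepting
computation tree of height at most $T$. It is \emph{rejected in time $T$} if it
is accepted in time $T$ by the \emph{dual} machine, which exchanges existential
with universal states and accepting with rejecting states. No configuration is
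both accepted and rejected.

A configuration is a word whose letters are tape symbols, except for one letter
that is a pair of a state and a symbol. Suppose there are $H$ possible letters.
We code them by the $H$ unit vectors in $\{0,1\}^H$, and an unused cell by
$0^H$. For a word over $\{-1,0,1\}$ put
\[
\val(d_1\cdots d_n):=\sum_{i=1}^nd_i3^{-i}\in(-\tfrac12,\tfrac12).
\]
This number determines the word up to trailing zeros. A word $u\in\{0,1\}^*$
\emph{encodes} a configuration if it agrees with its code up to trailing zeros.
For an input $v\in\{0,1\}^*$, let $u_v$ be the code of the initial
configuration. Its length is $H(|v|+2)$.

A transition rewrites two adjacent cells. It changes both of them, since one
loses the head and the other gains it. Its \emph{difference} is the digitwise
difference of the new and the old code, a word in $\{-1,0,1\}^{2H}$. We use the
following regular languages.
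\begin{itemize}
\item $\Bin:=\{0,1\}^*$ and $\Init:=\{u_v\mid v\in\{0,1\}^*\}\,0^*$.
\item $\Delta_{\exists i}$ and $\Delta_{\forall i}$, for $i=1,2$, are the
languages $(0^H)^*F\,0^*$. Here $F$ is the set of differences of $i$-th
transitions from existential and from universal states, respectively.
\item $\Delta_\acc:=(0^H)^*F\,0^*$, where $F$ is the set of negated codes of
letters that contain an accepting state.
\end{itemize}

\begin{lemma}\label{lem:move}
Let $u$ encode a configuration $C$. Suppose that
$\val(u)=\val(u')-\val(\delta)$ with $u'\in\Bin$ and $\delta\in\Delta_e$. If
$e=\acc$, then the state of $C$ is accepting. If $e=\exists i$ (resp.\
$\forall i$), then $C$ is existential (resp.\ universal) and $u'$ encodes its
$i$-th successor. Conversely, if the state of $C$ is of the kind named by $e$,
then such $u'$ and $\delta$ exist, and can be taken at most $H$ digits longer
than the code of $C$.
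\end{lemma}
\begin{proof}
Pad the three words to the same length. The digits of $u'-u$ lie in
$\{-1,0,1\}$, so $u'-u=\delta$ digitwise. Hence $u$ has a $1$ wherever $\delta$
has a $-1$. This shows that the letters removed by $\delta$ are present in $C$.
An unused cell is rewritten only when the head is on $\dashv$, and in that case
the next cell is indeed unused. The converse holds by the definition of
$\Delta_e$.
\end{proof}

The \emph{clauses} are the sets $\{\acc\}$, $\{\exists1\}$, $\{\exists2\}$ and
$\{\forall1,\forall2\}$. They list the possible reasons for a configuration to
be accepted.

\subsection{The Program}

Let $\theta:=10^{-6}$. At \emph{stage} $n\ge0$, a number $m\in[-1,1]$ is stored
at the point
\[
\pos mn:=\theta^n(10+m).
\]
The program has one negative predicate $\Out$ and the following positive
predicates:
\begin{itemize}
\item a clock $\Clk$;
\item $\Lambda^\omega$, for $\omega\in\{\pm1,\pm\frac12\}$ and each of the
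finitely many left quotients $\Lambda$ of the languages above;
\item $S_e^\omega$, for $\omega=\pm1$ and
$e\in\{\acc,\exists1,\exists2,\forall1,\forall2\}$.
\end{itemize}
We use three abbreviations. Firstly, $Q[z\approx\beta\xi]$ is the premise
$[Q:\beta\xi-\theta^2\xi^2<z<\beta\xi+\theta^2\xi^2]$. Secondly, for
$|m|\le\frac14$ and $A:=\frac43(10+m)$, the list $\Mark(m)$ consists of the two
premises
\begin{gather*}
[\Clk:A\theta\xi-\theta^2\xi^2<x+y<100\theta\xi],\\
[\Clk:\theta\xi/100<x+y<A\theta\xi/2+\theta^2\xi^2/4].
\end{gather*}
Thirdly, for a clause $E$, the list $\Win_E^\omega(\beta)$ consists of
$\Bin^\omega[y\approx\beta\xi]$ and of $S_e^\omega[y\approx\beta\xi]$ for all
$e\in E$.

The rules are as follows, with the compulsory inequalities of the guards left
out. There is one rule for each choice of $\omega$, $\Lambda$, digit
$d\in\{-1,0,1\}$, index $e\ne\acc$ and clause $E$.
\begin{align}
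\Clk&\leftarrow 1<x<2\tag{C0}\\
\Clk&\leftarrow y<x<\tfrac43y,\ [\Clk:\theta\xi<y<100\theta\xi],\notag\\
&\qquad[\Clk:\theta\xi/100<y<\tfrac34\theta\xi]\tag{C1}\\
\Lambda^\omega&\leftarrow 10-\theta<x<10+\theta
 \quad\text{(if $\Lambda$ contains the empty word)}\tag{R0}\\
\Lambda^\omega&\leftarrow\Mark(\omega d/4),\
 (d^{-1}\Lambda)^{-\omega}[y\approx\theta\xi/3]\tag{R1}\\
S_\acc^\omega&\leftarrow\Delta_\acc^{-\omega/2}[x+y\approx2\theta\xi],\
 \Bin^{-\omega}[y\approx\theta\xi]\tag{S0}\\
S_e^\omega&\leftarrow\Delta_e^{-\omega/2}[x+y\approx2\theta\xi],\
 \Win_E^{-\omega}(\theta)\tag{S1}\\
\Out&\leftarrow|y-x|<\theta^2x^2,\ \Init^{1}[y\approx-\xi],\
 \Win_E^{1}(-1)\tag{O0}\\
\Out&\leftarrow|y-x|<\theta^2x^2,\ \Out[y\approx\xi/\theta]\tag{O1}
\end{align}
Condition \eqref{eq:sep} holds. For premises on positive predicates we have
$r(\xi)\le100\theta\xi<\xi/5$ on $(0,15)$. In (O1) we have
$\xi/\theta+\theta^2\xi^2<2\xi$ on $(-15,0)$.

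Rule (R1) prepends a digit to a word. Rules (S0) and (S1) subtract a difference,
which undoes one step of the machine. Every rule blurs the stored numbers
slightly. The errors do not build up, because (R1) is a contraction and each
step of the machine is checked against $\Bin$. The stages accumulate at $x=0$.
Rules (O0) and (O1) carry the results past this point and magnify them again.
As a consequence, the place at which the result for $v$ can be read does not
depend on the running time of $\mathcal A$. This place is the interval
\[
Z_v:=\{x\mid x=-\pos{\val(u_v)}{\ell}\pm\theta^{2\ell+2}\},\qquad\ell:=|u_v|.
\]

\begin{proposition}\label{prop:run}
Let $x\in Z_v$. If $\Out(x)$ has a derivation, then $\mathcal A$ accepts $v$.
Conversely, suppose that $\mathcal A$ accepts $v$ in time $T$, and let
$n:=\ell+(H+1)(T+1)$. Then $\Out(x)$ has a derivation of depth at most $2n+2$
and margin at least $\theta^{3n+1}$.
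\end{proposition}

The proof is given in the appendix.

\section{Optimal Early/Late Schedulers}

In this section we assemble the CTMDP. Starting from its initial state, the
first real choice is between two actions $0$ and $1$, and is made after one
sojourn time $\tau$. For a scheduler $D$, we write $d_D(\tau)$ for the
probability that it chooses $1$. We call $d_D$ the \emph{first decision} of $D$.

\begin{theorem}\label{thm:sim}
Let $\mathcal A$ be an alternating machine in normal form, and consider either
early or late schedulers. There is a CTMDP with unit-costs in $\{0,1,2\}$, a
single exit rate $\lambda$, and states $s_{\mathrm{in}},s_0,s_1$ such that the
function
\[
\adv(\tau):=V(s_1,280-\tau,80-\tau)-V(s_0,280-\tau,80-\tau)
\]
has the following properties.
\begin{enumerate}
\item[(a)] From $v\in\{0,1\}^*$ one can compute in polynomial time a dyadic
interval $I_v\subseteq(0,80)$ of length $2^{-O(|v|+1)}$ on which, for a constant
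$K$,
\begin{align*}
\adv&\ge2^{-K(|v|+T+1)^2}&&\text{if $\mathcal A$ accepts $v$ in time $T$,}\\
\adv&\le-2^{-K(|v|+T+1)^2}&&\text{if $\mathcal A$ rejects $v$ in time $T$,}\\
\adv&=0&&\text{if $\mathcal A$ neither accepts nor rejects $v$.}
\end{align*}
\item[(b)] For every scheduler $D$, the loss
$V(s_{\mathrm{in}},280,80)-V^D(s_{\mathrm{in}},280,80)$ is at least
\[
\int_0^{80}\lambda e^{-\lambda\tau}
\big[\adv(\tau)_+\,(1-d_D(\tau))+(-\adv(\tau))_+\,d_D(\tau)\big]\,\mathrm d\tau.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with early schedulers. Take the disjoint union of the programs for
$\mathcal A$ and for its dual, with output predicates $\Out_1$ and $\Out_0$.
The two machines have the same configurations, and hence the same intervals
$Z_v$. Apply Proposition~\ref{prop:prog}, and add a node $o$ with $w_o=0$ and
$|A_o|=1$ such that
\[
f_o=\psi_{\Out_1}(x)-\psi_{\Out_0}(x)\quad\text{for }y\le\varphi(x).
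\]
In the CTMDP of Proposition~\ref{prop:net}, put $s_1:=o^+$ and $s_0:=o^-$. Add a
state $s_*$ of unit-cost $0$ whose action $i\in\{0,1\}$ copies the only action
of $s_i$. Add a state $s_{\mathrm{in}}$ of unit-cost $1$ that moves to $s_*$ at
rate $\lambda$.

For $0\le\tau\le80$, the bounds $(280-\tau,80-\tau)$ correspond to $x=\tau/2-20$
and $y=-40\le\varphi(x)$. Therefore
\[
\adv(\tau)=e^{-\lambda(280-\tau)}(\psi_{\Out_1}-\psi_{\Out_0})(\tau/2-20).
\]
Let $I_v$ be a longest dyadic interval inside $\{\tau\mid\tau/2-20\in Z_v\}$.
Part (a) follows from Propositions \ref{prop:prog} and~\ref{prop:run}, since
$(\gamma\theta^{3n+1})^{6n+6}=2^{-O(n^2)}$ and $n=O(|v|+T+1)$.

For (b), write $V_i(\tau):=V(s_i,280-\tau,80-\tau)$. We apply \eqref{eq:early}
and its version for $V^D$, first at $s_{\mathrm{in}}$ and then at $s_*$. This
gives
\begin{align*}
V(s_{\mathrm{in}},280,80)&=\int_0^{80}\lambda e^{-\lambda\tau}
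 \max\{V_0,V_1\}\,\mathrm d\tau,\\
V^D(s_{\mathrm{in}},280,80)&\le\int_0^{80}\lambda e^{-\lambda\tau}
 \big[(1-d_D)V_0+d_DV_1\big]\,\mathrm d\tau.
\end{align*}
Subtraction yields (b).

For late schedulers we pass to the CTMDP of Lemma~\ref{lem:late}. We take the
pairs $(s_*,i)$ as the states $s_i$. Their late values are the same functions
$V_i$. At the initial pair, the effect of an action $\sigma$ depends only on
$\sigma(s_*)\in\{0,1\}$, which is chosen at the end of the first sojourn. The
two displayed relations now follow from \eqref{eq:late} and its version for
$V^D$.
\end{proof}

From now on $\mathcal A$ is the following fixed machine. On input $0v$ it
evaluates the quantified Boolean formula $v$ in polynomial time~\cite{CKS},
accepting if $v$ is true and rejecting otherwise. On input $1v$ it runs the
deterministic program with code $v$ on the input $v$. It accepts if the result
is $1$, rejects if the result is $0$, and runs forever otherwise. By the usual
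diagonal argument, no decidable set contains all accepted inputs and no rejected
input. Let $\mathcal M_*$ be the CTMDP that Theorem~\ref{thm:sim} gives for this
machine and for the class of schedulers under consideration.

\begin{definition}
A probabilistic Turing machine \emph{executes} the first decision of $D$ if the
following holds for Lebesgue-almost every $\tau$. With oracle access to the
binary expansion of $\tau$, the machine halts almost surely with output $0$ or
$1$, and the output is $1$ with probability $d_D(\tau)$.
\end{definition}

This is a weak requirement. It sets no limit on the running time, and it says
nothing about later decisions.

\begin{theorem}\label{thm:noncomp}
Let $D$ be an optimal early (resp.\ late) scheduler of $\mathcal M_*$ at
$(s_{\mathrm{in}},280,80)$. Then no probabilistic Turing machine executes the
first decision of $D$.
\end{theorem}
\begin{proof}
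By Theorem~\ref{thm:sim}, $d_D=1$ almost everywhere on $I_v$ if $v$ is accepted,
and $d_D=0$ almost everywhere on $I_v$ if $v$ is rejected.

Suppose that some machine executes $d_D$. Given $v$, run it on a uniformly
random $\tau\in I_v$. Since $I_v$ is dyadic, the digits of $\tau$ are a
computable prefix followed by fair coin flips. We obtain a coin-flipping
algorithm that halts almost surely on every $v$. Search through all finite coin
sequences until one of them makes it halt, and return its output. The search
terminates. The run that it finds has positive probability, so its output is $1$
if $v$ is accepted and $0$ if $v$ is rejected. This gives a decidable set that
separates the accepted from the rejected inputs, which is impossible.
\end{proof}

\begin{remark}
The intervals $I_v$ approach $\tau=40$ from the left as $|v|\to\infty$. There
are arbitrarily long true and false formulas, so every optimal scheduler changes
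its first decision infinitely often. Theorem~\ref{thm:sim}(a) also shows that,
in the fixed CTMDP $\mathcal M_*$, it is undecidable whether
$V(s_0,t,c)=V(s_1,t,c)$ for given rational $t$ and $c$.
\end{remark}

\section{The Complexity of Numerical Approximation}

In this section we consider the problem solved by the algorithm of~\cite{Fu}:
given a state, bounds and $\epsilon>0$, output a rational number within
$\epsilon$ of the optimal probability.

\subsection{A Fixed CTMDP}

We start with an upper bound that holds for all CTMDPs.

\begin{proposition}\label{prop:upper}
Given a CTMDP with largest exit rate $E$, a state $s$ and rational bounds $t,c$,
one can compute $V(s,t,c)$ within $2^{-n}$ in space polynomial in the input
size, $n$ and $Et$.
\end{proposition}
\begin{proof}
Let $V_0:=0$, and let $V_{j+1}$ be obtained from $V_j$ by \eqref{eq:early} or
\eqref{eq:late}, with the value $1$ on $G$. By induction, $V_j$ is
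non-decreasing in both bounds and $0\le V-V_j\le(Et)^j/j!$. So it suffices to
compute $V_m$ within $2^{-n-1}$, where $m:=\lceil6Et\rceil+n+1$.

Each integrand in the recursion is non-increasing in $\tau$, is at most $E$, and
vanishes for $\tau>t$. A right Riemann sum with mesh $h$ therefore has error at
most $Eh$. Its weights add up to at most $1$, so errors in the recursive calls
are not amplified. Hence an exponentially small mesh and polynomially many bits
of working precision suffice. Depth-first evaluation keeps $m$ frames, each of
polynomial size.
\end{proof}

\begin{theorem}\label{thm:pspace}
The following statements hold for $\mathcal M_*$ under early (resp.\ late)
schedulers.
\begin{enumerate}
\item[(a)] Consider the problem of computing $V(s,t,c)$ within $2^{-n}$, given a
state $s$, rational bounds $t\le280$ and $c\le80$, and $n$ in unary. It is
solvable in polynomial space, and is PSPACE-hard under polynomial-time Turing
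reductions. In particular, it is solvable in polynomial time if and only if
$\mathrm P=\mathrm{PSPACE}$.
\item[(b)] Suppose that a probabilistic machine, given $n$, executes in time
polynomial in $n$ the first decision of some scheduler that is $2^{-n}$-optimal
at $(s_{\mathrm{in}},280,80)$. Then $\mathrm{PSPACE}=\mathrm{BPP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Let $v$ be a quantified Boolean
formula. By Theorem~\ref{thm:sim}(a) there is a polynomial $q$ such that
$|\adv|\ge2^{-q(|v|)}$ on $I_{0v}$, and the sign of $\adv$ there is the truth
value of $v$. Two queries with $n=q(|v|)+2$, at $s_0$ and at $s_1$, determine
this sign. This proves (a).

For (b), run the machine on a uniformly random $\tau\in I_{0v}$, and let $p$ be
the probability that its output differs from the truth value of $v$. By
Theorem~\ref{thm:sim}(b),
\[
2^{-n}\ge\lambda e^{-80\lambda}\,|I_{0v}|\,2^{-q(|v|)}\,p.
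\]
So $p\le1/3$ for a suitable $n$ that is polynomial in $|v|$.
\end{proof}

\begin{remark}\label{rem:time}
Theorems \ref{thm:noncomp} and~\ref{thm:pspace} depend on the presence of the
cost bound. For a fixed CTMDP with a time bound alone, a fixed horizon splits
into finitely many pieces, on each of which one choice of actions is
optimal~\cite{Mil,RS}. On each piece, the values of the state-action pairs
(early) or of the states (late) solve a linear differential equation with
rational coefficients. Take as few pieces as possible. Then each switching point
is a zero of a rational combination of these values that does not vanish
identically on the preceding piece. Zeros of non-zero polynomial-time analytic
functions are polynomial-time computable~\cite{Ko}. By induction over the
pieces, so are all the switching points and values.
\end{remark}

\subsection{The CTMDP as Part of the Input}

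SETH~\cite{IP} states that there is no $\delta>0$ such that, for every $k$,
$k$-SAT on $n$ variables can be solved in time $O(2^{(1-\delta)n})$. The
following proof uses iterated zigzag maps, as in~\cite{Tel}.

\begin{theorem}\label{thm:seth}
Assume SETH, and let $p\ge0$ and $0\le\alpha<1/3$. No deterministic algorithm
computes $V^{\mathrm e}(s,2,1)$, or $V^{\mathrm l}(s,2,1)$, within $\epsilon$ in
time $O(|\mathcal M|^p\epsilon^{-\alpha})$. This holds even if all exit rates
are $1$ and all unit-costs are $0$ or $1$.
\end{theorem}
\begin{proof}
Fix an integer $d$. Take a $k$-CNF formula on $n$ variables, where we may assume
that $d$ divides $n$. Split the variables into equal blocks $0,\dots,d-1$.

\textbf{From the formula to an integral.} Cut $[0,1]$ into $K:=2^{n/d+1}$ equal
cells. Let $Z$ be the continuous map with $Z(0)=0$ that sends each cell linearly
onto $[0,1]$, and let $Z^i$ be its $i$-th iterate. Label the $K/2$ cells in
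$[\frac14,\frac34]$ by the assignments to a block. For a literal $\zeta$ of
block $i$, let $F_\zeta$ equal $\min\{Z,1-Z\}$ on the cells whose label
satisfies $\zeta$, and $0$ elsewhere. Put
\[
g_\zeta:=F_\zeta\circ Z^i,\qquad
\Psi:=\min_{\text{clauses }C}\ \sum_{\zeta\in C}g_\zeta .
\]
If the formula is unsatisfiable, then $\Psi=0$. Otherwise fix a satisfying
assignment. Consider the points $c$ such that $Z^d(c)\in[\frac14,\frac34]$ and,
for each $i<d$, $Z^i(c)$ lies in the cell that the assignment prescribes for
block $i$. They form a set of measure $K^{-d}/2$ on which $\Psi\ge\frac14$. So
$\int_0^1\Psi\ge K^{-d}/8$.

\textbf{From the integral to a network.} Both $Z$ and $F_\zeta$ are combinations
of the functions $v\mapsto(v-\frac j{2K})_+$, $0\le j<2K$, with coefficients of
absolute value at most $2K$. We arrange functions of $c\in[0,1]$ in layers.
Layer $0$ contains $1$ and $c$. For $0\le i<d$, layer $i+1$ contains $1$, the
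functions $(Z^i-\frac j{2K})_+$, and the $g_\zeta$ of all blocks before $i$.
Layer $d+1$ contains $-\Psi$. Each function is a maximum of combinations of the
preceding layer, with coefficients bounded by $\kappa:=2kK$.

Let $\mu:=(t-c)_+=J_01-J_11$. Then $J_1\mu=c\mu$, and
\[
J_0\big(F(c)\mu^i/i!\big)=F(c)\mu^{i+1}/(i+1)!\qquad(i\ge1).
\]
So we can represent each function $F$ of layer $i$ by a node that equals
$F(c)\mu^{i+2}/(i+2)!$ for $c\le1$. Exchanging $\max$ and $J_0$ does not alter
these functions, so Proposition~\ref{prop:net} will apply to both classes of
schedulers. A final application of $J_1$ gives a node $o$ with
$f_o(2,1)=\int_0^1\Psi/(d+3)!$. The network is acyclic. It has $m=O(K)$ nodes,
on levels $0,\dots,d+5$.

\textbf{From the network to a CTMDP.} Let $B:=2\kappa(m+1)=O(K^2)$, and divide
each node on level $i$ by $B^i$. All coefficients are now at most $1/(2(m+1))$
in absolute value. Proposition~\ref{prop:net} gives a CTMDP of size $K^{O(1)}$
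with exit rate $1$. In it, $V(o^+,2,1)-V(o^-,2,1)$ is $0$ if the formula is
unsatisfiable, and $\Omega(K^{-3d-10})$ otherwise. Two calls of the supposed
algorithm therefore decide satisfiability in time
$O(2^{(3\alpha+O((p+1)/d))n})$, where the constant in the exponent is absolute.
For large $d$, chosen independently of $k$, this contradicts SETH.
\end{proof}

\section{Conclusion}

Adding one cost bound to a time bound changes the nature of optimal control in
CTMDPs. Optimal schedulers still exist, but in one fixed finite model none of
them is computable, and high-precision evaluation of that model is
PSPACE-complete. When the model is part of the input, SETH forces a polynomial
dependence on $1/\epsilon$ on every algorithm that is polynomial in the model.

The fixed model is large and the differences of probabilities in it are very
small, so our results do not affect approximation at moderate precision. We have
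not determined whether two distinct unit-costs suffice for the fixed model. The
best exponent of $1/\epsilon$, which is at least $1/3$ under SETH, is also left
open.

\begin{thebibliography}{99}
\bibitem{BHHK} C.~Baier, B.~Haverkort, H.~Hermanns and J.-P.~Katoen.
Reachability in continuous-time Markov reward decision processes. In
\emph{Logic and Automata: History and Perspectives}, 2008.
\bibitem{CKS} A.~Chandra, D.~Kozen and L.~Stockmeyer. Alternation.
\emph{J. ACM} 28, 1981.
\bibitem{DDS} D.~Duchier, J.~Durand-Lose and M.~Senot. Computing in the fractal
cloud: modular generic solvers for SAT and Q-SAT variants. arXiv:1105.3454.
\bibitem{FRSZ} J.~Fearnley, M.~Rabe, S.~Schewe and L.~Zhang. Efficient
approximation of optimal control for continuous-time Markov games. In
\emph{FSTTCS}, 2011.
\bibitem{Fu} H.~Fu. Maximal cost-bounded reachability probability on
continuous-time Markov decision processes. arXiv:1310.2514.
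\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT.
\emph{J. Comput. Syst. Sci.} 62, 2001.
\bibitem{Kaw} A.~Kawamura. Lipschitz continuous ordinary differential equations
are polynomial-space complete. \emph{Comput. Complexity} 19, 2010.
\bibitem{Ko} K.-I.~Ko. \emph{Complexity Theory of Real Functions}.
Birkh\"auser, 1991.
\bibitem{MSS} R.~Majumdar, M.~Salamati and S.~Soudjani. On decidability of
time-bounded reachability in CTMDPs. In \emph{ICALP}, 2020.
\bibitem{Mil} B.~Miller. Finite state continuous time Markov decision processes
with a finite planning horizon. \emph{SIAM J. Control} 6, 1968.
\bibitem{NZ} M.~Neuh\"au{\ss}er and L.~Zhang. Time-bounded reachability
probabilities in continuous-time Markov decision processes. In \emph{QEST}, 2010.
\bibitem{RS} M.~Rabe and S.~Schewe. Finite optimal control for time-bounded
reachability in CTMDPs and continuous-time Markov games.
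\emph{Acta Informatica} 48, 2011.
\bibitem{SS} H.~Siegelmann and E.~Sontag. On the computational power of neural
nets. \emph{J. Comput. Syst. Sci.} 50, 1995.
\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. In
\emph{COLT}, 2016.
\end{thebibliography}

\appendix

\section{Proofs for Section 5}

We say that $x$ is \emph{$\alpha$-close} to $\pos mn$ if
$x=\pos mn\pm\alpha(\theta/3)^n$. For $|m|\le1$ and $\alpha\le1$, this implies
$8\theta^n\le x\le12\theta^n$, and hence $\theta^2x^2\le144\theta^{2n+2}$. A
derivation is \emph{$n$-bounded} if its depth is at most $n+1$ and its margin is
at least $\theta^{3n+1}$. Below, a witness is always understood to come with a
derivation.

\begin{lemma}\label{lem:mark}
If both premises in $\Mark(m)$ have witnesses, then
$x+y=\frac43\pos m{n+1}\pm\theta^{2n+2}$ for some $n\ge0$. Conversely, let
$x+y=\frac43\pos m{n+1}$ and $x\le12\theta^{n+1}$. Then both premises have
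witnesses with slack at least $\theta^{2n+2}/2$, whose derivations have depth
$n+1$ and margin at least $\theta^{3n+2}$.
\end{lemma}
\begin{proof}
We first show by induction that $\Clk(x)$ is derivable only if
$x\in\theta^n(1,2)$ for some $n\ge0$. This is clear for (C0). In (C1), witnesses
from stages $n$ and $n'$ give
$y\in\theta^{n+1}(1,200)\cap\theta^{n'+1}(\frac1{100},\frac32)$. So $n=n'$ and
$y\in\theta^{n+1}(1,\frac32)$. The guard then gives $x\in\theta^{n+1}(1,2)$.

Conversely, let $1+\eta\le\mu\le2-\eta$ with $\eta>0$. We claim that
$\Clk(\theta^n\mu)$ has a derivation of depth $n+1$ and margin at least
$\eta(\theta/4)^n$. For $n=0$, use (C0) with $y=x$. For $x=\theta^{n+1}\mu$, use
(C1) with $y=\theta^{n+1}(1+\mu)/2$ and the witnesses $\theta^n(1+\eta/4)$ and
$\theta^n(2-\eta/4)$. All new slacks are at least $\theta^{n+1}\eta/4$, and the
claim follows by induction.

The bounding polynomials in $\Mark(m)$ are increasing on $(0,2)$. So witnesses
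from stages $n$ and $n'$ give
\[
A\theta^{n+1}-\theta^{2n+2}<x+y<200\theta^{n+1},\qquad
\frac{\theta^{n'+1}}{100}<x+y<A\theta^{n'+1}+\theta^{2n'+2}.
\]
Since $13\le A\le14$, this forces $n=n'$, which proves the first statement. For
the second, use the witnesses $\theta^n(1+\eta)$ and $\theta^n(2-\eta)$ with
$\eta=\theta^{n+2}$.
\end{proof}

We use two observations repeatedly.
\begin{enumerate}
\item[(A)] In (R1), (S0) and (S1), the guard gives $\frac32<(x+y)/y<6$. In each
case below, a witness from stage $n$ places the form that it constrains, $y$ or
$x+y$, in $\theta^{n+1}[2,25]$. So the witnesses for the two forms come from the
same stage.
\item[(B)] Let $|\beta|\ge\theta$. Suppose that $Q[y\approx\beta\xi]$ and
$Q'[y\approx\beta\xi]$ have witnesses $\xi,\xi'$ for the same $y$. Suppose also
that these are $\frac1{10}$-close to $\pos mn$ and $\pos{m'}{n'}$, where
$m\in3^{-n}\mathbb Z$, $m'\in3^{-n'}\mathbb Z$ and $|m|,|m'|\le1$. Then $n=n'$
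and $m=m'$. Indeed, $|\xi-\xi'|\le\theta(\xi^2+\xi'^2)$ forces $n=n'$, and then
$|m-m'|\le(\frac15+288\theta)3^{-n}<3^{-n}$.
\end{enumerate}

\begin{lemma}\label{lem:reg}
If $\Lambda^\omega(x)$ is derivable, then $x$ is $\frac1{100}$-close to
$\pos{\omega\val(u)}{|u|}$ for some $u\in\Lambda$. Conversely, for every
$u\in\Lambda$, the fact $\Lambda^\omega(\pos{\omega\val(u)}{|u|})$ has a
$|u|$-bounded derivation.
\end{lemma}
\begin{proof}
Since $\val(du)=(d+\val(u))/3$, we have
\begin{equation}\label{eq:prepend}
\tfrac43\pos{\omega d/4}{n+1}-\tfrac\theta3\pos{-\omega\val(u)}n
=\pos{\omega\val(du)}{n+1}.
\end{equation}
Rule (R0) derives points that are $\theta$-close to $\pos00$. In (R1), suppose
that the witness for $y$ is $\alpha$-close to $\pos{-\omega\val(u)}n$, where
$u\in d^{-1}\Lambda$ has length $n$. Write $x=(x+y)-y$. By
Lemma~\ref{lem:mark}, (A) and \eqref{eq:prepend}, the point $x$ is
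$(\alpha+145(3\theta)^{n+1})$-close to $\pos{\omega\val(du)}{n+1}$. The first
statement follows by induction, because
$\theta+145\sum_{j\ge1}(3\theta)^j<\frac1{100}$.

For the converse, start from (R0) with $x=y=10$. Then apply (R1), taking for
$x+y$ and $y$ the two terms on the left of \eqref{eq:prepend}. We have
$0.3\le y/x\le0.4$, and all new slacks are at least $\theta^{2n+2}/2$. By
Lemma~\ref{lem:mark} and induction, the derivation is $(n+1)$-bounded.
\end{proof}

Call $u\in\Bin$ \emph{good} unless it encodes a configuration that is not
accepted.

\begin{lemma}\label{lem:sound}
\begin{enumerate}
\item[(a)] If $S_e^\omega(x)$ is derivable, then $x$ is $\frac1{10}$-close to
\[
\pos{\omega(\val(u')-\val(\delta))}{n+1}
\]
for some $n$ and some $u'\in\Bin$, $\delta\in\Delta_e$ of length $n$. If
$e\ne\acc$, then $u'$ is good.
\item[(b)] Let $\beta\in\{\theta,-1\}$. If all premises in
$\Win_E^\omega(\beta)$ have witnesses for the same $y$, then the word $u$ that
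Lemma~\ref{lem:reg} attaches to the witness of $\Bin^\omega$ is good.
\end{enumerate}
\end{lemma}
\begin{proof}
We use simultaneous induction on the derivations. For (b), apply (a) to the
witnesses of the $S_e^\omega$. By (B), for each $e\in E$ we obtain
$\val(u)=\val(u'_e)-\val(\delta_e)$, where $\delta_e\in\Delta_e$, and where
$u'_e$ is good if $e\neq\acc$. Suppose that $u$ encodes a configuration $C$. By
Lemma~\ref{lem:move}, either $C$ is in an accepting state, or it is existential
with an accepted successor, or it is universal with both successors accepted. So
$u$ is good.

For (a), consider (S0) or (S1). By Lemma~\ref{lem:reg} and (A), the witnesses of
$\Delta_e^{-\omega/2}$ and $\Bin^{-\omega}$ are $\frac1{100}$-close to
$\pos{-\omega\val(\delta)/2}n$ and $\pos{-\omega\val(u')}n$, for the same $n$.
In (S1), the word $u'$ is good by (b). We have
\begin{equation}\label{eq:subtract}
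2\theta\pos{-\omega\val(\delta)/2}n-\theta\pos{-\omega\val(u')}n
=\pos{\omega(\val(u')-\val(\delta))}{n+1}.
\end{equation}
So $x=(x+y)-y$ is $\alpha$-close to the right-hand side, with
$\alpha=\frac9{100}+288(3\theta)^{n+1}<\frac1{10}$.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $u$ be the code of a configuration that is accepted in time $T$. Let
$n\ge|u|+(H+1)(T+1)$ and $\omega=\pm1$. Then there is a clause $E$ such that
$\Bin^\omega$ and all $S_e^\omega$, $e\in E$, have $n$-bounded derivations at
$\pos{\omega\val(u)}n$.
\end{lemma}
\begin{proof}
For $\Bin^\omega$, pad $u$ to length $n$ and use Lemma~\ref{lem:reg}. For the
other predicates we use induction on $T$. Let $E$ be the clause used at the root
of an accepting tree. For $e\in E$, take $u'$ and $\delta$ from
Lemma~\ref{lem:move}, and pad them to length $n-1$. Apply (S0) if $e=\acc$, and
(S1) otherwise. For $x+y$ and $y$, take the two terms on the left of
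\eqref{eq:subtract} at stage $n-1$. The premises have $(n-1)$-bounded
derivations by Lemma~\ref{lem:reg} and, in the case of (S1), by the induction
hypothesis for the successor. We have $0.9\le y/x\le1.2$, and all new slacks are
at least $\theta^{2n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
We claim that if $\Out(x)$ is derivable, then $-x$ is $\frac1{10}$-close to
$\pos{\val(u_{v'})}j$ for some accepted input $v'$ and some $j\ge0$.

In (O0), the witness of $\Init^1$ is $\frac1{100}$-close to
$\pos{\val(u_{v'})}j$ for some input $v'$ and some $j\ge|u_{v'}|$. By (B), the
witness of $\Bin^1$ belongs to the same word. This word is good by
Lemma~\ref{lem:sound}(b), so $v'$ is accepted. The premise and the guard add an
error of at most $288\theta^{2j+2}$, and the claim holds.

In (O1), let the witness belong to stage $j+1$. It cannot belong to stage $0$,
since $y>-30$. Division by $\theta$ turns $\frac1{10}$-closeness at stage $j+1$
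into $\frac1{30}$-closeness at stage $j$. The premise and the guard again add at
most $288\theta^{2j+2}$. This proves the claim.

Now let $x\in Z_v$ and let $\Out(x)$ be derivable. Then $j=\ell$ and
\[
|\val(u_v)-\val(u_{v'})|\le3^{-\ell}/10+\theta^{\ell+2}<3^{-\ell}/2.
\]
If $v'\ne v$, then the end marker ensures that $u_v$ and $u_{v'}$ differ within
the first $\ell$ digits. Their values then differ by at least $3^{-\ell}/2$.
Hence $v'=v$, and $v$ is accepted.

Conversely, let $v$ be accepted in time $T$, and let $n=\ell+(H+1)(T+1)$. By
Lemmas \ref{lem:reg} and~\ref{lem:complete}, rule (O0) applies with
$x=y=-\pos{\val(u_v)}n$ and with $n$-bounded derivations of its premises. Then
apply (O1) with $x=y=-\pos{\val(u_v)}j$, for $j=n-1,\dots,\ell$. In the last
step, $x$ may be replaced by any point of $Z_v$, because
$\theta^2x^2\ge64\theta^{2\ell+2}$ there. All new slacks are at least
$\theta^{2n+2}\ge\theta^{3n+1}$, and the depth is at most $2n+2$.
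\end{proof}

\end{document}
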